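# The Transient Price of Feedback Optimization for Minimum-Phase Linear Systems with Unknown Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization drives a system to an optimal steady state using gradients measured along its trajectory. For a known quadratic cost, the transient performance can be brought arbitrarily close to the overtaking optimum. We determine how much transient performance must be lost when the cost also contains an unknown convex output term with an $L$-Lipschitz gradient. The system is known, linear and minimum phase, with uniform relative degree $r$ and an unknown constant disturbance. The state and the gradient at the current output are measured exactly. The best worst-case ratio to the optimal transient cost is bounded in $L$ if and only if $r=1$. For $r\ge2$, one explicit controller achieves the ratio $O(L^{(2r-3)/(4r)})$ when the output starts at rest, and $O(L^{(2r-3)/(4r-1)})$ from arbitrary initial states. When the number of outputs is at least a stated power of $L$, both bounds are optimal among all causal controllers, including nonlinear and randomized ones. The constants depend on $r$ and the conditioning of the system, but not on its dimensions.

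## I. Introduction

After a disturbance, an engineering system should reach its best operating point and incur little cost on the way. Often the cost is not available as a formula, and only its value or gradient at the present operating point can be measured. The system must then move in order to learn where to go, and this movement is itself costly.

Feedback optimization addresses the steady-state part of this problem by placing an optimization algorithm in the loop [2]. The standard stability results make the algorithm slower than the system [3], [4]. Reference [5] avoids this separation of time scales under a dominance condition, and [6] avoids it by feeding the algorithm an estimate of the steady-state output. Controllers for high-order systems that use only the gradient at the actual output are designed in [7], [8]. These works establish convergence. They do not identify the smallest achievable transient cost.

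Li, Wang, Liu, Cao and Yang [1] proposed to judge both stages by one cost, using overtaking optimality. For a known quadratic cost and an unknown constant disturbance, they construct a controller whose gap to the overtaking optimum is inversely proportional to its gains. It is natural to ask whether a sufficiently fast controller can also remove the gap when the cost is learned by feedback.

Comparison with a clairvoyant optimum is standard in competitive control [9]–[11] and in convex function chasing [12]. There the uncertainty concerns future disturbances or future costs. Here the cost is fixed, but it is visible only where the system has been. Oracle complexity [13], [14] and minimum-time formulations of optimization [15] have this local information structure, but charge every query equally. A physical system can query arbitrarily often, and pays instead for the effort of changing its course.

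We call the best worst-case ratio to the optimal transient cost the *price* of feedback optimization. For known minimum-phase linear systems of uniform relative degree $r$, with exact measurements and an observable quadratic weight, the contributions are as follows.

- **A controller.** We construct a disturbance-independent controller whose ratio is $O(1)$ for $r=1$. For $r\ge2$, its ratio is $O(L^{\gamma_0})$ from rest and $O(L^{\gamma})$ in general, where
$$\gamma_0=\frac{2r-3}{4r},\qquad \gamma=\frac{2r-3}{4r-1}.$$
- **Matching lower bounds.** For $r\ge2$, no causal controller improves either order on any such system with sufficiently many outputs. A number of outputs polynomial in $L$ suffices.
- **A dichotomy.** For each individual system, even with a single output, the price is bounded in $L$ exactly when $r=1$. Otherwise it grows polynomially.

To our knowledge, matching bounds for this problem have not appeared before. Several ingredients are classical. The controller uses Nesterov's method [16], and its analysis uses a weighted sum of squared gradients as in [17]. The hard costs are smoothed maxima of shifted affine functions [13], [14], with randomly hidden directions as in [18]. The new steps are to convert both into estimates of physical effort, and to run an accelerated method while the system is still braking.

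Section II formulates the problem, and Section III reduces it to a problem about output trajectories. Section IV presents the controller. Section V proves the upper and lower bounds. Section VI applies them to power networks, and Section VII concludes.

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|x\|_Q^2=x^TQx$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $[0,\infty)$. The $j$th unit vector is $\mathbf e_j$, the $j$th coordinate of $y$ is $y_j$, and $a_+=\max\{a,0\}$. Total variation is denoted by $\operatorname{Var}$, and $\partial=d/dt$. For a curve $z$, its running mean and its *effort* are
$$\langle z\rangle(\theta)=\int_0^1z(\theta\xi)\,d\xi,\qquad \mathcal E(z;a,b)=\int_a^b\|z^{(r)}\|^2dt .$$
We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$.

### B. Preliminaries

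*1) Smooth convex functions.* Let $\mathcal F_L$ be the set of convex functions on $\mathbb R^p$ with $L$-Lipschitz gradient. A nonnegative $g\in\mathcal F_L$ satisfies $\|\nabla g\|^2\le2Lg$, and hence
$$g(y+e)\le 2g(y)+L\|e\|^2. \tag{1}$$
If $\psi$ is convex and $G$-Lipschitz, its Moreau envelope $\mathcal M\psi(y)=\min_z\{\psi(z)+\frac L2\|z-y\|^2\}$ belongs to $\mathcal F_L$. The minimizer lies within distance $G/L$ of $y$, and
$$\psi-G^2/(2L)\le\mathcal M\psi\le\psi. \tag{2}$$

*2) Taylor and interpolation inequalities.* Suppose $e$ and its first $r-1$ derivatives vanish at $0$. For $0\le j<r$ and $0\le t'\le t$, Taylor's formula and the Cauchy–Schwarz inequality give
$$\|e^{(j)}(t)\|\le t^{r-j-\frac12}\sqrt{\mathcal E(e;0,t')}+(t-t')^{r-j-\frac12}\sqrt{\mathcal E(e;t',t)}. \tag{3}$$
The Sobolev inequalities on the half-line [19], applied coordinatewise, give a constant $C_r$ depending only on $r$ such that
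$$\|z^{(j)}\|_2+\|z^{(j)}\|_\infty\le C_r\big(\|z\|_2+\|z^{(r)}\|_2\big),\qquad 0\le j<r. \tag{4}$$

### C. Problem description

Consider the system
$$\dot x=Ax+Bu+Cd,\qquad y=Ex,\qquad x(0)=x_0,$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $d$ is constant. Inputs are locally square integrable. The running cost is
$$f(x,u)=\tfrac12\big(\|x\|_Q^2+\|u\|_R^2\big)+\varphi(Ex),\qquad \varphi\in\mathcal F_L,\quad L\ge1,$$
and $J_T(u)=\int_0^Tf(x,u)\,dt$. The matrices and $L$ are known, while $d$ and $\varphi$ are not. The cost in [1] is the case $\varphi=0$.

**Assumption 1.** $Q\succeq0$, $R\succ0$, and $(A,Q)$ is observable.

**Assumption 2.** The system has uniform relative degree $r\ge1$: $EA^kB=0$ for $0\le k\le r-2$, and $D:=EA^{r-1}B$ has rank $p$. It is also minimum phase:
$$\operatorname{rank}\begin{bmatrix}A-sI&B\\E&0\end{bmatrix}=n+p\qquad\text{whenever }\operatorname{Re}s\ge0 .$$

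For $y\in\mathbb R^p$, let $(x_s(y),u_s(y))$ minimize $\|x\|_Q^2+\|u\|_R^2$ subject to $Ax+Bu+Cd=0$ and $Ex=y$. The constraints are feasible by Assumption 2. The objective is positive definite on $\ker[A\ \ B]$ by Assumption 1. Thus the minimizer is unique and affine in $y$. Its linear part $(X,U)$ is independent of $d$ and satisfies $AX+BU=0$ and $EX=I$.

The function $f(x_s(y),u_s(y))$ is $\varphi(y)$ plus a quadratic with Hessian $H=X^TQX+U^TRU\succ0$. Let $\bar y$ be its minimizer and $\bar f$ its minimum. The optimal steady state is $(\bar x,\bar u)=(x_s(\bar y),u_s(\bar y))$.

Write $\tilde x=x-\bar x$, $\tilde u=u-\bar u$, and $\tilde\varphi(y)=\varphi(y)-\varphi(\bar y)-\nabla\varphi(\bar y)^T(y-\bar y)$. The *transient cost* is
$$\mathcal J(u)=\int_0^\infty\Big(\tilde\varphi(y)+\tfrac12\|\tilde x\|_Q^2+\tfrac12\|\tilde u\|_R^2\Big)dt,\qquad \mathcal J^*=\inf_u\mathcal J(u).$$
Lemma 3 shows that $\mathcal J(u)-\mathcal J^*$ is exactly the overtaking performance gap studied in [1].

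**Definition 1.** A *causal controller* assigns an input to each instance $(x_0,d,\varphi)$, subject to the following rule. Let $y$ be the resulting output. If $\varphi'\in\mathcal F_L$ coincides with $\varphi$ on a neighborhood of $y([0,t])$, then the inputs for $(x_0,d,\varphi)$ and $(x_0,d,\varphi')$ coincide on $[0,t]$. A randomized controller chooses such a map using a random seed, with costs jointly measurable in the seed and the instance.

This definition allows arbitrary gains, memory, computation and probing signals. It even gives $d$ to the controller, which strengthens the lower bounds. The controller that we construct is not given $d$.

For $1\le j<r$, we have $y^{(j)}=EA^{j-1}(Ax+Cd)$. Hence the Taylor polynomial
$$\pi(t)=\sum_{j=0}^{r-1}y^{(j)}(0)\,t^j/j!$$
does not depend on the input. An instance is *at rest* if $\pi$ is constant. This holds, for example, when a system in equilibrium is hit by a step disturbance with $\operatorname{range}(C)\subseteq\operatorname{range}(B)$.

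**Definition 2.** The *price* $\rho(L)$ is the infimum of all $\rho$ for which some randomized causal controller satisfies $\mathbb E\mathcal J(u)\le\rho\mathcal J^*$ on every instance. The price $\rho_0(L)$ is defined in the same way using only instances at rest.

Clearly $1\le\rho_0(L)\le\rho(L)$. We have two goals.

- **P1:** Drive the state to $\bar x$ using only measurements of $x(t)$ and $\nabla\varphi(y(t))$.
- **P2:** Attain the smallest possible order of the ratio $\mathcal J(u)/\mathcal J^*$.

## III. Overtaking Optimal Controller

This section relates the overtaking optimum to a functional of the output alone. We start with a standard property of minimum-phase systems, proved in the Appendix for completeness.

**Lemma 1.** Under Assumption 2, there is a matrix $K$ such that $A-BK$ is Hurwitz and $DK=E(A+I)^r$.

Fix such a $K$. Let $D^+$ be the pseudoinverse of $D$, and let $W_o=\int_0^1e^{A^Tt}Qe^{At}dt$. A *conditioning bound* is a number $\Lambda\ge1$ that bounds the norms of
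$$A,\ B,\ E,\ Q,\ R,\ R^{-1},\ W_o^{-1},\ K,\ D^+,\ X,\ U$$
and satisfies $\|e^{(A-BK)t}\|\le\Lambda e^{-t/\Lambda}$. Every system satisfying the assumptions has one.

From now on, $a\lesssim b$ means that $a$ is at most $b$ times a constant depending **only on $r$ and $\Lambda$**. We write $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$.

Since $\dot{\tilde x}=A\tilde x+B\tilde u$, variation of constants and the bound on $W_o^{-1}$ give
$$\sup_{[t,t+1]}\|\tilde x\|^2\lesssim\int_t^{t+1}\big(\|\tilde x\|_Q^2+\|\tilde u\|_R^2\big). \tag{5}$$
Applying (5) to the constant trajectory $(Xy,Uy)$ shows that $\|y\|_H^2\asymp\|y\|^2$. Therefore the steady-state optimality gap satisfies
$$F(y):=f(x_s(y),u_s(y))-\bar f=\tilde\varphi(y)+\tfrac12\|y-\bar y\|_H^2\gtrsim\|y-\bar y\|^2. \tag{6}$$
Moreover, $F\in\mathcal F_\ell$ with $\ell:=L+\|H\|\asymp L$.

A *reference* is a curve $z$ whose $r$th derivative is locally square integrable and whose Taylor polynomial of degree $r-1$ at $0$ is $\pi$. Define
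$$\mathcal I(z)=\int_0^\infty\big(F(z)+\|z^{(r)}\|^2\big)dt .$$

**Lemma 2.** Suppose Assumptions 1 and 2 hold.

1. Every input satisfies $\mathcal I(y)+\|x_0-\bar x\|^2\lesssim\mathcal J(u)$.
2. For every reference $z$, the feedback
$$u=-K\big(x-x_s(z)\big)+u_s(z)+D^+\big((\partial+1)^rz-z\big) \tag{7}$$
gives $y=z$ and $\mathcal J(u)\lesssim\mathcal I(z)+\|x_0-\bar x\|^2$.

*Proof.* We have $(y-\bar y)^{(j)}=EA^j\tilde x$ for $j<r$, and $y^{(r)}=EA^r\tilde x+D\tilde u$. The first assertion follows from (5) and (6).

The same identities give $(\partial+1)^r(y-\bar y)=D(K\tilde x+\tilde u)$. Constant trajectories then show that $D(KX+U)=I$. With $\tilde z=z-\bar y$, the feedback (7) reads
$$K\tilde x+\tilde u=(KX+U)\tilde z+D^+\big((\partial+1)^r\tilde z-\tilde z\big).$$
Thus $(\partial+1)^r(y-z)=0$ with zero initial conditions, so $y=z$. By (4) and (6), $\|K\tilde x+\tilde u\|_2^2\lesssim\mathcal I(z)$. The stable equation $\dot{\tilde x}=(A-BK)\tilde x+B(K\tilde x+\tilde u)$ now bounds $\|\tilde x\|_2$ and $\|\tilde u\|_2$. Since $\tilde\varphi\le F$, the second assertion follows. ∎

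The next lemma is the classical reduction of overtaking optimality to a finite cost [20].

**Lemma 3.** Suppose Assumptions 1 and 2 hold. Then $\mathcal J$ has a minimizer $u^*$, and every input satisfies
$$\lim_{T\to\infty}\big(J_T(u)-J_T(u^*)\big)=\mathcal J(u)-\mathcal J^*\in[0,\infty].$$
In particular, $u^*$ is overtaking optimal. If $\mathcal J(u)<\infty$, then $x(t)\to\bar x$.

*Proof.* A smooth reference that eventually equals $\bar y$ shows that $\mathcal J^*<\infty$. As a function of $\tilde u\in\mathcal L_2$, the cost $\mathcal J$ is convex, coercive and lower semicontinuous, so it has a minimizer.

The steady-state optimality conditions give a multiplier $\bar\lambda$ with $\nabla_xf(\bar x,\bar u)=-A^T\bar\lambda$ and $\nabla_uf(\bar x,\bar u)=-B^T\bar\lambda$. Expanding $f$ around $(\bar x,\bar u)$ yields
$$J_T(u)=T\bar f+\bar\lambda^T(x_0-x(T))+\mathcal J_T(u),$$
where $\mathcal J_T$ is the transient cost on $[0,T]$. If $\mathcal J(u)<\infty$, then (5) gives $x(T)\to\bar x$. Otherwise, (5) gives $\|\tilde x(T)\|^2\lesssim\mathcal J_T(u)$ for $T\ge1$, so $J_T(u)-T\bar f\to\infty$. The limit follows in both cases. ∎

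## IV. Order-Optimal Controller

The controller consists of the feedback (7) and a reference generated from measured gradients.

### A. Removing the disturbance

For every input and every $t>0$,
$$Cd=\frac1t\Big(x(t)-x_0-\int_0^t(Ax+Bu)\Big).$$
The maps $x_s,u_s$ and the polynomial $\pi$ depend on $d$ only through $Cd$. They are therefore available at all positive times, and so is
$$\nabla F(y(t))=\nabla\varphi(y(t))+X^TQx_s(y(t))+U^TRu_s(y(t)).$$

### B. Controller design

For $r=1$, we use a gradient flow with linearly growing gain:
$$\dot z=-2t\,\nabla F(y),\qquad z(0)=y(0). \tag{8}$$

For $r\ge2$, the reference is the sum of a braking curve and an accelerated gradient correction.

*1) Sampling times.* Define
$$s(t)=(\ell t^{2r})^{\frac1{2r-1}},\qquad t_k=(k^{2r-1}/\ell)^{\frac1{2r}},$$
so that $s(t_k)=k$. Put $\alpha(t)=s(t)^2$, which is proportional to $t^\beta$ with $\beta=4r/(2r-1)$. Set
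$$\tau=\ell^{-\frac1{4r-1}},\qquad \sigma=\tau^{3-2r}=\ell^\gamma,\qquad k_0=\lfloor\sigma^{\frac1{2r-1}}\rfloor,\qquad t_*=t_{k_0}.$$
These choices give
$$s(\tau)=1/\tau,\qquad \ell t_*^{2r}\le\sigma,\qquad t_*\asymp\tau^{1+1/r},\qquad t_1\le t_*\le\tau\le1. \tag{9}$$

*2) Braking curve.* Define
$$\theta(t)=2\Big(1+\frac1\beta\Big)\int_0^t\Big(1-\chi\Big(\frac{\xi}{2\tau}\Big)\Big)d\xi,\qquad c(t)=\langle\pi\rangle(\theta(t)),$$
$$\hat b(t)=\frac1{\alpha(t)}\int_0^tc\,d\alpha=\beta\int_0^1\xi^{\beta-1}c(\xi t)\,d\xi,\qquad b=\pi+\chi(t/t_*)(\hat b-\pi). \tag{10}$$
The function $\theta$ is nondecreasing, linear on $[0,\tau]$ and constant on $[2\tau,\infty)$, with $\theta(t)\asymp\min\{t,\tau\}$. Its initial slope is chosen so that $\hat b$ and $\pi$ have the same value and first derivative at $0$.

The curve $b$ is built from averages of the free motion $\pi$. This is what allows convexity to control the unknown cost during braking.

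*3) Gradient correction.* Set $\omega_k=v_k=w_k=g_k=0$ for $k\le k_0$. For $k>k_0$, put $a_k=2k-1$ and
$$\begin{aligned}\omega_k&=\frac{(k-1)^2v_{k-1}+a_kw_{k-1}}{k^2},& g_k&=\nabla F(y(t_k)),\\ v_k&=\omega_k-\frac{g_k}{\ell},& w_k&=w_{k-1}-\frac{a_kg_k}{8\ell}.\end{aligned} \tag{11}$$
Let $\Delta_k=\omega_{k+1}-2\omega_k+\omega_{k-1}$, and interpolate by
$$\Omega(k+\xi)=\omega_k+\xi(\omega_k-\omega_{k-1})+\xi\chi(\xi)\Delta_k,\qquad 0\le\xi\le1.$$
The function $\Omega$ is smooth and vanishes on $[0,k_0+1]$. The reference is
$$z(t)=b(t)+\Omega(s(t)). \tag{12}$$
It equals $\pi$ near $0$. It is causal because $\omega_{k+1}$ is known at time $t_k$.

### C. Convergence and performance guarantee

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Apply (7) with the reference (8) if $r=1$, and with (12) if $r\ge2$. On every instance, $x(t)\to\bar x$ and
$$\mathcal J(u)\lesssim\begin{cases}\mathcal J^*,& r=1,\\ L^{\gamma_0}\mathcal J^*,& r\ge2\text{ and the instance is at rest},\\ L^{\gamma}\mathcal J^*,& r\ge2.\end{cases}$$

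The next section proves Theorem 1 and shows in which sense it achieves **P2**.

## V. Transient Performance Analysis

### A. An energy estimate

Let $r\ge2$. The following lemma compares the closed loop with an arbitrary moving point $\zeta$. Besides the cost, it controls the second differences that determine the effort.

**Lemma 4.** Let $M>k_0$ be an integer. Let $\zeta:[t_*,t_M]\to\mathbb R^p$ have bounded variation, put $e=\zeta-c$, and define
$$\mathcal B=k_0^2F(b(t_*))+\int_{t_*}^{t_M}F(\zeta)\,d\alpha+\ell\big(\sup\|e\|+\operatorname{Var}e\big)^2.$$
Under (7) and (12), for $t\in[t_*,t_M]$ and $s=s(t)$,
$$F(y(t))\lesssim\frac{\mathcal B}{s^2},\qquad \|\Omega'(s)\|^2\lesssim\frac{\mathcal B}{\ell s^2},\qquad \sum_{k<M}k^2\|\Delta_k\|^2\lesssim\frac{\mathcal B}{\ell}. \tag{13}$$

*Proof.* Put $\nu=\sqrt{\mathcal B/\ell}$. Let $c_k,\zeta_k,e_k$ be the means of $c,\zeta,e$ on $[t_{k-1},t_k]$ with respect to $d\alpha$, whose mass there is $a_k$. Write $Y_k=y(t_k)=b(t_k)+\omega_k$ and $Y_k^+=b(t_k)+v_k$. For $k>k_0$, (10) and (11) give
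$$k^2Y_k=(k-1)^2Y_{k-1}^++a_k(c_k+w_{k-1}).$$
By convexity,
$$k^2F(Y_k)-(k-1)^2F(Y_{k-1}^+)-a_kF(\zeta_k)\le a_kg_k^T(w_{k-1}-e_k).$$
Smoothness gives $F(Y_k^+)\le F(Y_k)-\|g_k\|^2/(2\ell)$. The update of $w_k$ gives
$$a_kg_k^Tw_{k-1}=4\ell\big(\|w_{k-1}\|^2-\|w_k\|^2\big)+\frac{a_k^2\|g_k\|^2}{16\ell}.$$
Sum over $k_0<k\le j$, where $j\le M$. Using $a_k\le2k$ and Jensen's inequality for $F(\zeta_k)$, we obtain
$$j^2F(Y_j^+)+4\ell\|w_j\|^2+\sum_{k\le j}\frac{k^2\|g_k\|^2}{4\ell}\le\mathcal B+8\ell\sum_{k_0<k\le j}(w_k-w_{k-1})^Te_k.$$

Means over consecutive intervals satisfy $\sum\|e_{k+1}-e_k\|\le\operatorname{Var}e$. Summation by parts therefore bounds the last sum by $\nu\max_{k\le M}\|w_k\|$. Choosing first a $j$ that attains this maximum, we conclude that, for $k_0\le k\le M$,
$$\|w_k\|\lesssim\nu,\qquad k^2F(Y_k^+)\lesssim\mathcal B,\qquad \sum_{i\le M}i^2\|g_i/\ell\|^2\lesssim\nu^2. \tag{14}$$
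In particular, $\|g_k/\ell\|\lesssim\nu/k$. Summing the identity $k^2v_k-(k-1)^2v_{k-1}=a_kw_{k-1}-k^2g_k/\ell$ gives $\|v_k\|\lesssim\nu$.

With $q_k=(2k+1)/(k+1)^2$, we have
$$\omega_{k+1}-\omega_k=q_k(w_k-v_k)-g_k/\ell .$$
Thus the increments of both $\omega_k$ and $v_k$ have norm $\lesssim\nu/k$. Take one more difference, and use $|q_k-q_{k-1}|\lesssim k^{-2}$ and $q_k\|w_k-w_{k-1}\|\lesssim\|g_k\|/\ell$. This gives
$$\|\Delta_k\|\lesssim\nu/k^2+(\|g_k\|+\|g_{k-1}\|)/\ell .$$
The second and third estimates in (13) follow. We also obtain $\|\Omega(s)-v_k\|\lesssim\nu/k$ for $s\in[k,k+1]$ and $k_0\le k<M$.

Finally, let $t\in(t_k,t_{k+1}]$ and $\epsilon=1-k^2/s^2\le2/k$. Let $\hat\zeta,\hat e$ be the $d\alpha$-means of $\zeta,e$ on $[t_k,t]$. By (10),
$$y(t)=(1-\epsilon)Y_k^++\epsilon\hat\zeta+\big[\Omega(s)-v_k+\epsilon v_k-\epsilon\hat e\big].$$
The bracket has norm $\lesssim\nu/k$, and Jensen's inequality gives $\epsilon F(\hat\zeta)\le\mathcal B/s^2$. Convexity, (1) and (14) prove the first estimate. ∎

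### B. Performance under the proposed controller

*Proof of Theorem 1.* Let $y^*$ be the output under $u^*$, and put $V=\mathcal I(y^*)$. By Lemmas 2 and 3, it suffices to bound $\mathcal I(z)$ by $V$, $\ell^{\gamma_0}V$ and $\sigma V$ in the three cases, up to constants. Recall that $y=z$.

*The case $r=1$.* Put $e=z-y^*$. By (8), convexity and completion of the square,
$$\frac d{dt}\frac{\|e\|^2}{4t}=-\nabla F(z)^Te-\frac{e^T\dot y^*}{2t}-\frac{\|e\|^2}{4t^2}\le F(y^*)-F(z)+\frac{\|\dot y^*\|^2}4 .$$
By (3), $\|e\|^2/t\to0$ as $t\to0$. Hence $\int_0^\infty F(z)\le V$. Also $\frac d{dt}(tF(z))=F(z)-\frac12\|\dot z\|^2$, so $\|\dot z\|_2^2\le2V$. Thus $\mathcal I(z)\le3V$.

Now let $r\ge2$.

*Step 1: properties of the optimal output.* By (4) and (6), the curve $y^*-\bar y$ and its first $r-1$ derivatives are bounded by a constant times $\sqrt V$. The nonconstant coefficients of $\pi$ obey the same bound. Together with Jensen's inequality and (3), this gives, for $\theta>0$,
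$$F(\langle y^*\rangle(\theta))\le\frac V\theta,\quad \|\langle y^*\rangle(\theta)-y(0)\|\lesssim\sqrt V\theta,\quad \Big\|\frac d{d\theta}\langle y^*-\pi\rangle(\theta)\Big\|\le\sqrt V\theta^{r-\frac32}. \tag{15}$$
Let $\zeta^0(t)=\langle y^*\rangle(\theta(t))$. Since $\beta>1$ and $\theta$ is monotone,
$$\begin{aligned}\frac1{\alpha(t)}\int_0^tF(\zeta^0)\,d\alpha&\lesssim\frac V{\min\{t,\tau\}},\\ \sup_{[0,t]}\|\zeta^0-c\|+\operatorname{Var}_{[0,t]}(\zeta^0-c)&\lesssim\sqrt V\min\{t,\tau\}^{r-\frac12}.\end{aligned} \tag{16}$$
Comparing $\hat b(t)$ with the $d\alpha$-mean of $\zeta^0$ and using (1) yields
$$F(\hat b(t))\lesssim V(1+\ell t^{2r})/t,\qquad 0<t\le\tau. \tag{17}$$

*Step 2: the cost of braking.* Define
$$S_0=t_*F(b(t_*))+\int_0^{t_*}F(b)\,dt+\|b^{(r)}\|_2^2 .$$
By (1) and (3), $F(\pi(t))\le2F(y^*(t))+\ell Vt^{2r-1}$. The curve $b$ equals $\pi$ on $[0,t_*/2]$ and is a convex combination of $\pi$ and $\hat b$ afterwards. Hence (9) and (17) bound the first two terms of $S_0$ by a constant times $\sigma V$.

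On $[0,t_*]$, the polynomial $\hat b-\pi$ has no constant or linear term, and its coefficients have norm $\lesssim\sqrt V$. Therefore
$$\mathcal E(b;0,t_*)\lesssim Vt_*^{5-2r}\lesssim\sigma V.$$
The last inequality is immediate for $r=2$. For $r\ge3$, it follows from (9) and $(2r-5)(1+1/r)\le2r-3$.

The derivative $c^{(r)}$ is supported in $[\tau,2\tau]$, where its norm is $\lesssim\sqrt V\tau^{1-r}$. Minkowski's inequality in (10) gives $\|\hat b^{(r)}\|_2^2\le\|c^{(r)}\|_2^2\lesssim\sigma V$. Thus $S_0\lesssim\sigma V$.

If the instance is at rest, then $b\equiv\hat b\equiv c\equiv y(0)$. Using (17) at $t_1$, where $\ell t_1^{2r}=1$, gives the better bound
$$S_0\lesssim Vt_*/t_1\le V\sigma^{1/(2r)}\le\ell^{\gamma_0}V.$$

*Step 3: the cost of a block of samples.* Let $N$ range over $k_0,2k_0,4k_0,\dots$. On $[t_N,t_{2N}]$ we have $t\asymp t_N$ and $|s^{(j)}(t)|\lesssim N/t_N^j$. On each sampling interval $[t_k,t_{k+1}]$ in this block, the chain rule gives
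$$\|\partial^r\Omega(s(t))\|\lesssim t_N^{-r}\big(N\|\Omega'(s)\|+N^r\|\Delta_k\|\big).$$
Each such interval has length $\lesssim t_N/N$. Apply Lemma 4 with $M=2N$. Since $\ell t_N^{2r}=N^{2r-1}$,
$$\int_{t_N}^{t_{2N}}\big(F(z)+\|\partial^r\Omega(s(t))\|^2\big)dt\lesssim\frac{t_N\mathcal B}{N^2}+\frac{\mathcal BN^{2r-3}}{\ell t_N^{2r-1}}=\frac{2t_N\mathcal B}{N^2}.$$
A different $\zeta$ may be chosen for each block. Write $\mathcal B=k_0^2F(b(t_*))+\mathcal B_N$. Since $t_N/N^2$ decreases geometrically,
$$\mathcal I(z)\lesssim S_0+\sum_N t_N\mathcal B_N/N^2. \tag{18}$$

*Step 4: choice of $\zeta$.* Put $\theta_N=(N^2/\ell)^{1/3}$. Let $z_N=\langle y^*\rangle(\theta_N)$ if $\theta_N\le1$, and $z_N=\bar y$ otherwise. By Step 1,
$$F(z_N)+\frac{\ell}{N^2}\|z_N-y(0)\|^2\lesssim V\mu_N,\qquad \mu_N:=\min\{(\ell/N^2)^{1/3},\ \ell/N^2\}.$$
The exponent $(2r-1)/(2r)$ of $N$ in $t_N$ lies strictly between $2/3$ and $2$. Thus $t_N\mu_N$ decreases geometrically on both sides of $N=\sqrt\ell$, and
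$$\sum_Nt_N\mu_N\lesssim\big(\ell^{(2r-1)/2}/\ell\big)^{1/(2r)}=\ell^{\gamma_0}. \tag{19}$$
At rest, choose $\zeta\equiv z_N$. Then $\mathcal B_N/N^2\lesssim V\mu_N$, and (18) gives $\mathcal I(z)\lesssim\ell^{\gamma_0}V$.

For a general instance, distinguish three ranges.

- If $N\le1/\tau$, choose $\zeta=\zeta^0$. By (16), $t_N\mathcal B_N/N^2\lesssim V(1+\ell t_N^{2r}/N^2)\lesssim VN^{2r-3}$. These terms sum to $\lesssim\sigma V$.
- If $N>1/\tau$ and $\theta_N\le\tau$, again choose $\zeta=\zeta^0$. Since $\ell\tau^{2r-1}=\tau^{-2r}$ and $1/\tau\le\mu_N$, (16) gives
$$\mathcal B_N\lesssim V\big(\tau^{-2r}+N^2\mu_N\big). \tag{20}$$
- If $N>1/\tau$ and $\theta_N>\tau$, choose $\zeta=\zeta^0$ up to time $\tau$ and $\zeta=z_N$ afterwards. The first part contributes $\lesssim V(\tau^{-3}+\tau^{-2r})$. Since $c(0)=y(0)$ and $\operatorname{Var}c\lesssim\sqrt V\tau$, the second contributes $\lesssim V(N^2\mu_N+\ell\tau^2)$. The jump of $e$ at $\tau$ is bounded by its suprema on the two parts. As $\ell\tau^2\le N^2\mu_N$, (20) holds again.

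Finally, $\sum_{N>1/\tau}t_N\tau^{-2r}/N^2\lesssim\tau^{3-2r}=\sigma$. Combining (18)–(20) gives $\mathcal I(z)\lesssim\sigma V$. ∎

### C. Performance under arbitrary causal controllers

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $r\ge2$.

1. If $p\ge L^{r+1/2}$, then $\rho_0(L)\asymp L^{(2r-3)/(4r)}$.
2. If $p\ge L^{(2r+1)/(4r-1)}$, then $\rho(L)\asymp L^{(2r-3)/(4r-1)}$.

Only the lower bounds remain to be proved. By averaging over the seed, it suffices to bound the mean ratio of every deterministic controller on a fixed distribution of instances. Since both prices are at least $1$, we may assume that $L$ exceeds a constant depending on $r$ and $\Lambda$.

All hard instances have $d=0$, so $F(y)=\varphi(y)+\frac12\|y\|_H^2-\bar f$ and $\bar x=X\bar y$. Lemma 2, (4) and (6) give
$$\mathcal J^*\lesssim\mathcal I(z)+\|x_0\|^2\ \text{ for every reference }z,\qquad \mathcal J^*\lesssim F(0)\ \text{ if }x_0=0. \tag{21}$$
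The second bound uses $z=\chi(t)\bar y$.

We also need a state $x^\circ$ with $\|x^\circ\|\lesssim1$ and $\pi(t)=t\mathbf e_1$. To obtain it, apply (7) with $x_0=0$, $d=0$ and $\varphi=0$. Use a fixed smooth scalar function times $\mathbf e_1$ as the reference, supported in $[1/2,2]$ and equal to $(t-1)\mathbf e_1$ near $t=1$. Then $x^\circ=x(1)$ has the required properties by Lemma 2 and (5).

The hard costs hide $N$ output coordinates that can only be discovered one after another. Fix $\delta,T>0$, $h\in\mathbb R$ and $\eta\in[0,1]$. Draw distinct indices $j_1,\dots,j_N$ uniformly from $\{2,\dots,p\}$, and define
$$\psi_i(y)=\frac{L\delta}2\Big(\max_{k\le i}\,(h+\eta y_1-y_{j_k}-4k\delta)\Big)_+,\qquad \varphi_i=\mathcal M\psi_i,\qquad \varphi=\varphi_N .$$
Each $\psi_i$ is $L\delta/\sqrt2$-Lipschitz. By (2), $0\le\varphi\le\psi_N$ and
$$\varphi(y)\ge LN\delta^2/4\qquad\text{if }\ h+\eta y_1\ge6N\delta\ \text{ and }\ |y_{j_N}|<\delta. \tag{22}$$

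**Lemma 5.** Let $p\ge2N^{2r+1}$ and $x_0\in\{0,x^\circ\}$. For every deterministic causal controller, with probability at least $1/2$, either $|y_{j_N}|<\delta$ on $[0,T]$ or
$$\mathcal E(y;0,T)\ge\mathcal E_0:=\frac{\delta^2N^{2r}}{8T^{2r-1}}.$$

*Proof.* Suppose a point $y$ satisfies $|y_{j_k}|<\delta$ for all $k\ge i$. On the ball of radius $\delta$ around $y$, the $i$th affine function in $\psi_N$ exceeds all later ones, so $\psi_N=\psi_i$ there. The minimizers defining the envelopes lie within distance $\delta/\sqrt2$. Hence $\varphi=\varphi_i$ near $y$.

Let $y^{[i]}$ be the output under $\varphi_i$. It depends only on $j_1,\dots,j_i$. Let $S_i$ be the largest $t\le T$ with $\mathcal E(y^{[i]};0,t)\le\mathcal E_0$. Put $\epsilon=\delta^2/(4T^{2r-1})$ and
$$\mathcal A_i=\{j:\ \mathcal E(y_j^{[i]};0,S_i)>\epsilon\}.$$
Then $|\mathcal A_i|\le\mathcal E_0/\epsilon=N^{2r}/2$. Given $j_1,\dots,j_i$, the index $j_{i+1}$ is uniform over at least $N^{2r+1}$ values. Therefore, with probability at least $1/2$, we have $j_{i+1}\notin\mathcal A_i$ for all $1\le i<N$.

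Assume that this event occurs and that both alternatives of the lemma fail. Let $T_i$ be the first time at which $\max_{k\ge i}|y_{j_k}|=\delta$, and put $T_0=0$. Then $T_0\le T_1\le\dots\le T_N\le T$.

By causality and the first paragraph, $y=y^{[i]}$ on $[0,T_i]$ for $i\ge1$. Since $\mathcal E(y;0,T)<\mathcal E_0$, it follows that $T_i\le S_i$. Consequently,
$$\mathcal E(y_{j_{i+1}};0,T_i)\le\epsilon,\qquad 0\le i<N.$$
By (3), $|y_{j_{i+1}}|\le\delta/2$ on $[0,T_i]$. In particular, all coordinates $j_k$ with $k\ge i+2$ have magnitude at most $\delta/2$ at time $T_{i+1}$. Hence $|y_{j_{i+1}}(T_{i+1})|=\delta$. Applying (3) with $t'=T_i$ gives
$$\delta\le\delta/2+(T_{i+1}-T_i)^{r-\frac12}\sqrt{\mathcal E(y;T_i,T_{i+1})}.$$
By convexity of $t\mapsto t^{1-2r}$,
$$\mathcal E(y;0,T)\ge\frac{\delta^2}4\sum_{i=0}^{N-1}(T_{i+1}-T_i)^{1-2r}\ge\frac{\delta^2N^{2r}}{4T^{2r-1}}=2\mathcal E_0,$$
a contradiction. ∎

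*Proof of Theorem 2.* For the first assertion, take
$$x_0=0,\qquad \eta=0,\qquad \delta=1,\qquad h=6N,\qquad N=\lfloor c_0\sqrt L\rfloor .$$
Choose $c_0\le1/2$, depending only on $\Lambda$, so that $18\|H\|N^2\le L/8$. The hypothesis on $p$ then implies $p\ge2N^{2r+1}$.

The cost $\varphi$ vanishes at $6N\sum_k\mathbf e_{j_k}$, so $0\le\bar f\le18\|H\|N^3\le LN/8$. By (22), $F(y)\ge LN/8$ whenever $|y_{j_N}|<1$. Also $F(0)\le3LN$, so (21) gives $\mathcal J^*\lesssim LN\asymp N^3$. Lemmas 2 and 5 imply that, with probability at least $1/2$,
$$\mathcal J(u)/\mathcal J^*\gtrsim\min\{T,\ N^{2r-3}T^{1-2r}\}. \tag{23}$$
The choice $T=N^{(2r-3)/(2r)}\asymp L^{\gamma_0}$ proves the first assertion.

For the second assertion, take $x_0=x^\circ$ and
$$N=\lfloor\tfrac12L^{\frac1{4r-1}}\rfloor,\qquad T=\frac1N,\qquad \delta=N^{-r-1},\qquad h=-N\delta,\qquad \eta=28N^{1-r}.$$
Again $p\ge2N^{2r+1}$, and $\eta\le1$ for large $L$. Since $\varphi\ge0$ and $\varphi(0)=0$, we have $\bar y=0$, $\bar f=0$ and $F\ge\varphi$.

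Consider the reference whose nonzero coordinates are
$$z_1(t)=t(1-\chi(t)),\qquad z_{j_k}(t)=\eta z_1(t)\chi(28Nt),\quad 1\le k\le N.$$
Before time $1/(28N)$ we have $\eta z_1\le N\delta$ and $z_{j_k}\ge0$. Afterwards, $z_{j_k}=\eta z_1$. Thus $\varphi(z)\equiv0$, and (21) gives
$$\mathcal J^*\lesssim1+N\eta^2N^{2r-3}\lesssim1.$$

Now consider a causal controller on the event of Lemma 5. We claim that $\mathcal I(y)\gtrsim N^{2r-3}$. This is immediate if $\mathcal E(y;0,T)\ge\mathcal E_0=N^{2r-3}/8$.

Otherwise, $|y_{j_N}|<\delta$ on $[0,T]$, and (3) applied to $y_1(t)-t$ gives $y_1(t)\ge t/2$ there. Hence $h+\eta y_1\ge6N\delta$ on $[T/2,T]$. By (22),
$$\int_{T/2}^TF(y)\,dt\ge L\delta^2/8\gtrsim N^{2r-3}.$$
This proves the claim. Since $N^{2r-3}\asymp L^\gamma$, the second assertion follows. ∎

### D. Discussion

Theorem 2 needs many outputs, as is usual for dimension-independent complexity bounds. Polynomial growth of the price, however, occurs for every system with $r\ge2$.

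**Theorem 3.** Suppose Assumptions 1 and 2 hold with $r\ge2$ and any $p\ge1$. Then
$$\rho(L)\gtrsim L^{(2r-3)/(4r)},\qquad \rho_0(L)\gtrsim L^{1/12}.$$
Consequently, under Assumptions 1 and 2, each of the two prices is bounded in $L$ if and only if $r=1$.

The proof is given in the Appendix. For a fixed system, the growth exponent of $\rho$ is thus confined between $(2r-3)/(4r)$ and $(2r-3)/(4r-1)$. We do not determine the exact exponents for fixed $p$.

**Remark 1.** The argument behind (23) quantifies the cost of being fast. Fix $T>0$ and consider the hard instances at rest. With probability at least $1/2$, either $F(y(t))\ge F(y(0))/24$ throughout $[0,T]$, or
$$\mathcal J(u)\gtrsim L^{r-3/2}\,T^{1-2r}\,\mathcal J^*.$$
A slow transient is therefore forced by performance, even for controllers that have no stability restriction on their gains. This is consistent with [1] and [6], where the gradient can be evaluated at a virtual steady state that the system has not visited.

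## VI. Case Study

We apply the theorems analytically to the swing dynamics
$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=u_i-d_i-D_i\omega_i-\sum_jB_{ij}(\theta_i-\theta_j).$$
In this section, $\theta_i$ and $\omega_i$ denote the angle and frequency of bus $i$. The term $\varphi$ can represent a congestion cost that is reported to the controller only through its marginal prices.

*1) The four-bus system of [1].* The state consists of the angle differences to a reference bus and the frequencies. The quadratic cost weights the frequencies and inputs. Let $y$ be the angle differences.

Connectivity of the network gives observability. Assumption 2 holds with $r=2$. Indeed, for a left null vector of the system matrix, the input columns, frequency columns and angle columns successively force all three blocks to vanish. A load step from equilibrium is an instance at rest. Theorems 1 and 3 give
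$$L^{1/12}\lesssim\rho_0(L)\lesssim L^{1/8},\qquad L^{1/8}\lesssim\rho(L)\lesssim L^{1/7}.$$

*2) Large networks.* Take $p$ buses with $x=(\theta,\omega)$, $y=\theta$, $Q=I$ and $R=I$. Suppose the degrees and the parameters $M_i,M_i^{-1},D_i,B_{ij}$ are uniformly bounded.

Here $r=2$, $Xy=(y,0)$, and $U$ is the network Laplacian. The matrix $A-BK$ consists of $p$ copies of the companion matrix of $(s+1)^2$. Hence $\Lambda$ can be chosen independently of $p$. Theorem 2 gives
$$\rho_0(L)\asymp L^{1/8}\ \text{ for }p\ge L^{5/2},\qquad \rho(L)\asymp L^{1/7}\ \text{ for }p\ge L^{5/7}.$$

## VII. Conclusion

For minimum-phase linear systems of uniform relative degree, the relative degree determines the transient price of optimizing an unknown smooth convex cost by feedback. The price is bounded for relative degree one. For higher relative degree it grows polynomially in $L$, and an accelerated gradient method combined with a braking curve attains the optimal dimension-independent orders.

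The controller uses an exact model, exact measurements, unconstrained inputs, and sampling intervals that slowly shrink to zero. Relaxing these requirements remains open. So do the exact exponents for a fixed number of outputs and for systems with unstable zeros.

## Appendix

### Proof of Lemma 1

Put $K_0=D^+E(A+I)^r$ and $\Pi=I-D^+D$. Every $K=K_0+\Pi K_1$ satisfies $DK=E(A+I)^r$. It remains to show that $(A-BK_0,B\Pi)$ is stabilizable.

Suppose a row vector $w$ satisfies $w(A-BK_0-sI)=0$ and $wB\Pi=0$, with $\operatorname{Re}s\ge0$. Then $wB=\mu D$ for some $\mu$, and $w(A-sI)=\mu E(A+I)^r$. Write
$$(A+I)^r=(s+1)^rI+q(A)(A-sI),$$
where $q$ is monic of degree $r-1$, so that $Eq(A)B=D$. The vector $w'=w-\mu Eq(A)$ satisfies $w'(A-sI)=(s+1)^r\mu E$ and $w'B=0$. Assumption 2 forces $w'=0$ and $\mu=0$. Hence $w=0$, and the Hautus test gives stabilizability. ∎

### Proof of Theorem 3

As in Section V-C, take $d=0$, fix a deterministic causal controller, and assume that $L$ is large.

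*The bound on $\rho$.* Put $\epsilon=L^{-1/(2r)}$ and $T=\sqrt\epsilon$. Let $x_0=x^\circ$, and choose with equal probability between
$$\varphi^a=0,\qquad \varphi^b(y)=\tfrac L2(y_1-T/2)_+^2.$$
In both cases $\bar y=0$ and $F\ge\varphi$. The references $t(1-\chi(t))\mathbf e_1$ and $t(1-\chi(2t/T))\mathbf e_1$ show that $\mathcal J^*\lesssim1$ for $\varphi^a$ and $\mathcal J^*\lesssim T^{3-2r}$ for $\varphi^b$.

Run the controller with $\varphi^a$. If $\mathcal E(y;0,T)>(2T)^{3-2r}/16$, its ratio is $\gtrsim T^{3-2r}$.

Otherwise, (3) gives $\dot y_1\ge3/4$ on $[0,T]$. Thus $y_1$ first reaches $T/2$ at some time $t'\le T$. By causality, the run with $\varphi^b$ is identical up to $t'$. In that run, either $\mathcal E(y;t',t'+\epsilon)>\epsilon^{3-2r}/16$, or (3) gives $\dot y_1\ge1/2$ on $[t',t'+\epsilon]$. In the latter case,
$$\int_{t'}^{t'+\epsilon}F(y)\,dt\ge L\epsilon^3/24=\epsilon^{3-2r}/24.$$
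Either way, the ratio for $\varphi^b$ is $\gtrsim(\epsilon/T)^{3-2r}=T^{3-2r}$. Hence the mean ratio is $\gtrsim T^{3-2r}=L^{(2r-3)/(4r)}$.

*The bound on $\rho_0$.* Let $x_0=0$, $T=L^{1/12}$ and $h_0=\frac12\mathbf e_1^TH^{-1}\mathbf e_1\asymp1$. With probability $1/2$, choose $\varphi^\infty(y)=-y_1$. Otherwise, choose $h$ uniformly in $[0,h_0]$ and use
$$\varphi^h(y)=-y_1+\tfrac L2(y_1-h)_+^2.$$
In all cases $F(0)=-\bar f\le h_0$, so $\mathcal J^*\lesssim1$ by (21).

Run the controller with $\varphi^\infty$, for which $\bar y_1=2h_0$. If $y_1<h_0$ on $[0,T]$, then (6) gives $\mathcal I(y)\gtrsim T$.

Otherwise, each level $h\in[0,h_0]$ is first reached at a time $t^h\le T$, with $\dot y_1(t^h)\ge0$. Put $v=h_0/(2T)$. The image under $y_1$ of $\{t\le T:|\dot y_1(t)|<v\}$ has measure at most $h_0/2$. Hence $\dot y_1(t^h)\ge v$ for at least half of the levels.

Fix such a level. The run with $\varphi^h$ agrees with the previous run up to $t^h$. Its optimality condition is $H\bar y=(1-L(\bar y_1-h)_+)\mathbf e_1$, which forces $\bar y_1\le h+1/L$. Consequently,
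$$F(y)\ge\tilde\varphi^h(y)\ge\tfrac L2(y_1-h-1/L)_+^2.$$
Put $\epsilon=L^{-1/4}$, and note that $v\epsilon\ge8/L$ for large $L$. Either $\|\ddot y\|_2^2\ge v^2/(4\epsilon)$, or $\dot y_1\ge v/2$ on $[t^h,t^h+\epsilon]$. In the latter case, $\int F(y)\,dt\gtrsim Lv^2\epsilon^3=v^2/\epsilon$. Since $\|\ddot y\|_2^2\lesssim\mathcal I(y)$ by (4) and (6), both cases give
$$\mathcal I(y)\gtrsim v^2/\epsilon\asymp L^{1/12}.$$
The mean ratio is therefore $\gtrsim L^{1/12}$. The final assertion of the theorem follows by combining these bounds with Theorem 1. ∎

## References

[1] M. Li, Z. Wang, F. Liu, M. Cao, and B. Yang, "Optimal control in both steady state and transient process with unknown disturbances," arXiv:2410.03178, 2024.

[2] A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. Dörfler, "Optimization algorithms as robust feedback controllers," *Annu. Rev. Control*, vol. 57, 2024.

[3] S. Menta, A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Stability of dynamic feedback optimization with applications to power systems," in *Proc. Allerton Conf.*, 2018.

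[4] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Autom. Control*, vol. 66, no. 2, 2021.

[5] M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," arXiv:2412.10964, 2024.

[6] N. Yousefi and J. W. Simpson-Porco, "Removing time-scale separation in feedback-based optimization via estimators," arXiv:2511.03903, 2025.

[7] Y. Tang, "Distributed optimal steady-state regulation for high-order multi-agent systems with external disturbances," arXiv:1902.00865, 2019.

[8] W. He, L. Wang, J. Fang, Z. Wu, and H. Su, "Optimal steady-state regulation of nonlinear systems: A feedback optimization approach," arXiv:2610.34360, 2026.

[9] G. Goel and B. Hassibi, "Competitive control," arXiv:2107.13657, 2021.

[10] O. Sabag, S. Lale, and B. Hassibi, "Optimal competitive-ratio control," arXiv:2206.01782, 2022.

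[11] G. Shi, Y. Lin, S.-J. Chung, Y. Yue, and A. Wierman, "Online optimization with memory and competitive control," arXiv:2002.05318, 2020.

[12] L. He, S. Yang, W. Jiang, and L. Zhang, "Optimal competitive ratios for chasing convex functions with quadratic growth," arXiv:2611.08078, 2026.

[13] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[15] L. Mudrik, I. Kaminer, and P. P. Khargonekar, "First-order optimization as minimum-time control," arXiv:2608.13915, 2026.

[16] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[17] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, vol. 195, 2022.

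[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[19] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed. Academic Press, 2003.

[20] D. A. Carlson, A. B. Haurie, and A. Leizarowitz, *Infinite Horizon Optimal Control*, 2nd ed. Springer, 1991.
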